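# Mergeable coresets for the Sinkhorn divergence and the cost of a fixed kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kokot and Luedtke showed that about $\log^d n$ weighted points represent a sample of size $n$ in $\mathbb R^d$ without loss in Sinkhorn divergence. We prove that this order is optimal for coresets that must stay accurate when further data are added, and that in moderate dimension this requirement rules out almost all compression. With regularization $\varepsilon$ and fixed $d$, such mergeable coresets have size of order $(\log n/\varepsilon)^d$. In dimension $\lceil\log n\rceil$ they can require $n^{1-15\varepsilon}$ points, although $n^{o(1)}$ points always suffice without merging. We also show that no data-independent kernel improves on $\log^d n$, and that the Gaussian kernel does not control the Sinkhorn divergence even locally, which corrects a claim of that paper. As an application, lossless compression of a stream can require $n^{1/(1+2\varepsilon)}$ bits of memory in one pass, but only $n^{o(1)}$ bits in two.

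## 1 Introduction

We study how many weighted points are needed to stand in for a dataset when more data may arrive later. Let $P$ be a distribution on the unit ball $\mathcal X\subset\mathbb R^d$, and let $S$ be the Sinkhorn divergence. The empirical distribution $\mathbb P_n$ of $n$ draws from $P$ satisfies $S(P,\mathbb P_n)=O_p(1/n)$, so we call a weighted point set $Q$ *lossless* if $S(P,Q)\le 1/n$. We call $Q$ *mergeable* if this bound persists after any other distribution is mixed into both $P$ and $Q$.

For a maximum mean discrepancy (MMD) the two notions coincide, because the added data cancel. This underlies merge-and-reduce algorithms for streaming and distributed data (Agarwal et al., 2013) and near-linear-time kernel compression (Shetty et al., 2022). The Sinkhorn divergence, however, is not a function of $P-Q$, and it is not even jointly convex (Lavenant et al., 2024).

Kokot and Luedtke (2025) obtained lossless Sinkhorn coresets of any size $m=\omega(\log^d n)$. Their method, CO2, replaces $S$ by its second order term, which is a squared MMD, and applies recombination (Hayakawa et al., 2022). Their algorithm uses a kernel computed from the data. Their analysis uses the fixed Gaussian kernel, which they state is equivalent. This suggests that Sinkhorn coresets might be built without first inspecting the data, and merged like MMD coresets.

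Later work has studied optimization algorithms for Sinkhorn coresets (Yin et al., 2026) and their use in active learning (Hajal et al., 2026). Online Sinkhorn methods treat independent, identically distributed streams (Mensch and Peyré, 2020; Wang et al., 2023). Failures of composition have been studied in dataset distillation (Li et al., 2026). We know of no earlier size bounds for mergeable Sinkhorn coresets.

In this work we show that adapting the kernel to the data is essential, and that it can reduce the coreset size superpolynomially. We make four contributions.

1. We bound the size of mergeable coresets from both sides in every dimension. For fixed $d$ and bounded densities, it has order $(\log n/\varepsilon)^d$. For $d=\lceil\log n\rceil$ it can be as large as $n^{1-15\varepsilon}$, while ordinary lossless coresets have size $n^{o(1)}$.
2. We find how the size depends on the fraction $\eta$ of added data. For fixed $d$ it has order $(\log n/\log\log(1/\eta))^d$ when $1/n\le\eta\le 1/20$. For $d=\lceil\log n\rceil$, any $\eta\to0$ permits size $n^{o(1)}$, whereas a fixed $\eta$ can force size $n^{1-40\sqrt\varepsilon}$.
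3. We show that the equivalence with the Gaussian kernel fails whenever the support of $P$ has interior, and that no valid fixed kernel gives coresets of size $o(\log^d n)$.
4. We separate one-pass from two-pass streaming, with a lower bound that holds for arbitrary data structures.

Several tools are borrowed. The Hilbert space embedding behind Lemma 1 and its lower bound on $S$ come from Feydy et al. (2019) and Séjourné et al. (2019). Lavenant et al. (2024) proved an analogous two-sided comparison for the associated geodesic distance. Lemma 4 is a version of the Cassels–Montgomery lemma (Montgomery, 1994). Local moment matching, and the order $\log n/\log\log n$, appear for one-dimensional Gaussian mixtures in Ma et al. (2024). Low-rank approximation of the Gaussian kernel in logarithmic dimension is studied by Aggarwal and Alman (2022). Our use of a cube of logarithmic dimension for a memory bound follows Li et al. (2021).

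## 2 Mergeable Coresets

### 2.1 Notation and definitions

Fix $0<\varepsilon\le1$. All measures live on $\mathcal X$. For distributions $\mu,\nu$, define

$$
\mathrm{OT}_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int\|x-y\|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu),
$$

$$
S(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).
$$

For $0\le\eta\le1$, the *merge error* is

$$
\mathcal M_\eta(P,Q)=\sup_{0\le t\le\eta}\ \sup_R\ S\big((1-t)P+tR,\ (1-t)Q+tR\big),
$$

where the *batch* $R$ ranges over all distributions. Let $m_\eta(P,n)$ be the least number of atoms of a distribution $Q$ with $\mathcal M_\eta(P,Q)\le1/n$. Thus $m_0$ is the lossless size and $m_1$ the mergeable size. This definition allows atoms anywhere in $\mathcal X$. All our constructions choose them from the support of the input.

Let $k(x,y)=e^{-\|x-y\|^2/\varepsilon}$ and $k_y=k(\cdot,y)$. On $\mathcal X$ we have $k\ge\kappa:=e^{-4/\varepsilon}$. The reproducing kernel Hilbert space (RKHS) $\mathcal H$ of $k$ has orthonormal basis $\sqrt{(2/\varepsilon)^{|a|}/a!}\;x^ak_0$, indexed by multi-indices $a$. We write $\mathcal H_1$ for its unit ball. For a signed measure $\sigma$, put

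$$
K\sigma=\int k_y\,d\sigma(y),\qquad \|\sigma\|_k=\|K\sigma\|_{\mathcal H}=\sup_{f\in\mathcal H_1}\int f\,d\sigma,\qquad \hat\sigma(\omega)=\int e^{i\langle\omega,x\rangle}d\sigma .
$$

We often use $\|f\|_\infty\le\|f\|_{\mathcal H}$ and $\|\sigma\|_k\le\|\sigma\|_{\rm TV}:=|\sigma|(\mathcal X)$. Positive constants $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$, and in particular not on $d$.

We use the following standard facts (Nutz, 2022). The system $u=K(\nu/v)$, $v=K(\mu/u)$ has a positive solution, unique up to $(cu,v/c)$. The optimal plan is $k\cdot(\mu/u)\otimes(\nu/v)$, and

$$
\mathrm{OT}_\varepsilon(\mu,\nu)=-\varepsilon\int\log u\,d\mu-\varepsilon\int\log v\,d\nu .
$$

Hence each $\mu$ has a unique positive *scaling* $u_\mu$ with $u_\mu=K(\mu/u_\mu)$. It satisfies $\|u_\mu\|_{\mathcal H}=1$, and so $\kappa\le u_\mu\le1$ on $\mathcal X$. Write $\alpha_\mu=\mu/u_\mu$. By uniqueness, for every nonzero finite positive measure $\beta$,

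$$
\mu=\frac{(K\beta)\,\beta}{\|\beta\|_k^2}\quad\text{is a distribution with}\quad u_\mu=\frac{K\beta}{\|\beta\|_k}. \tag{1}
$$

Finally, *recombination* refers to the following fact (Bayer and Teichmann, 2006). Given a finite positive measure concentrated on a set $E$ and $D$ integrable functions, some positive measure on at most $D$ points of $E$ gives these functions the same integrals.

### 2.2 Main results

The Sinkhorn divergence behaves like a squared MMD whose test functions are divided by the scaling. Adding data changes that denominator. Our first lemma makes this precise, with constants free of the dimension. Proofs not given in the text are in the appendices.

**Lemma 1 (Global comparison).** *For distributions $\mu,\nu$ and $\tau=\|u_\mu-u_\nu\|_{\mathcal H}$,*

$$
\tfrac\varepsilon2\tau^2\le S(\mu,\nu)\le C_\varepsilon\tau^2,\qquad \tau\le\|(\mu-\nu)/u_\mu\|_k\le2\kappa^{-2}\tau .
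$$

*In particular, $\tau\le\kappa^{-1}\|\mu-\nu\|_{\rm TV}$.*

Define $\|\sigma\|_\star=\sup_R\|\sigma/u_R\|_k$. Lemma 1 gives the first of the following bounds, and Appendix A proves the second:

$$
\mathcal M_1(P,Q)\le C_\varepsilon\|P-Q\|_\star^2,\qquad \mathbb E\|P-\mathbb P_n\|_\star\le C_\varepsilon n^{-1/2}. \tag{2}
$$

Thus the full sample has merge error $O_p(1/n)$ in every dimension, and $1/n$ remains the right benchmark. The next lemma reverses the first bound up to logarithms.

**Lemma 2 (Linearization).** *Let $\theta_0=\kappa^4/256$. For distributions $P,Q,R$ and integers $T\ge1$,*

$$
\Big\|\frac{P-Q}{u_R}\Big\|_k\le C_\varepsilon T^2\Big(2^{-T}+\max_{\theta_0/(4T^2)\le\theta\le\theta_0}\big\|u_{\theta P+(1-\theta)R}-u_{\theta Q+(1-\theta)R}\big\|_{\mathcal H}\Big).
$$

The Gaussian MMD damps the frequency $\omega$ by $e^{-\varepsilon\|\omega\|^2/8}$. Our key observation is that batches with only two distinct points make this exponent linear in $\|\omega\|$.

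**Lemma 3 (Two-point batches).** *Let $\sigma$ be a signed measure, $v$ a unit vector, and $\omega=\|\omega\|v$. Some distribution $R$ on $\{v,-v\}$ satisfies*

$$
|\hat\sigma(\omega)|\le e^{\pi\varepsilon\|\omega\|/4}\,\|\sigma/u_R\|_k .
$$

*Proof.* Let $M$ be the supremum of $\|\sigma/u_R\|_k$ over such $R$. For $y\in\mathbb R$, apply (1) to $\beta=e^{-y}\delta_v+e^y\delta_{-v}$. Then $\|\beta\|_k\ge e^{|y|}$ and

$$
K\beta(x)=2e^{-1/\varepsilon}k_0(x)\cosh\big(2\langle x,v\rangle/\varepsilon-y\big).
$$

Testing against $k_0\in\mathcal H_1$ gives

$$
\Big|\int\operatorname{sech}\big(2\langle x,v\rangle/\varepsilon-y\big)\,d\sigma(x)\Big|\le2e^{-1/\varepsilon}e^{-|y|}M .
$$

Integrate against $e^{isy}dy$ with $s=\varepsilon\|\omega\|/2$. Since $\int e^{isy}\operatorname{sech}(t-y)\,dy=\pi e^{ist}\operatorname{sech}(\pi s/2)$, we get

$$
|\hat\sigma(\omega)|\le\tfrac{4}{\pi e}\cosh(\pi\varepsilon\|\omega\|/4)\,M .
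$$

As $4/(\pi e)<1$, the claim follows. ∎

It remains to find a moderate frequency at which a coreset differs from $P$.

**Lemma 4 (A large Fourier coefficient).** *Suppose $P$ has density at most $A^d$ with respect to the uniform distribution on $\mathcal X$. For every distribution $Q$ with $m$ atoms there is an $\omega$ with*

$$
\|\omega\|\le\pi Ad(4m)^{1/d},\qquad|\hat P(\omega)-\hat Q(\omega)|\ge\frac1{2\sqrt m}.
$$

*Proof.* Let $T=\pi A\sqrt d\,(4m)^{1/d}$, and let $\omega$ have independent coordinates with the symmetric triangular density on $[-T,T]$. Its characteristic function $\Phi$ is nonnegative, with $\Phi(0)=1$ and $\int\Phi=(2\pi/T)^d$. Keeping only diagonal terms,

$$
\mathbb E|\hat Q(\omega)|^2=\iint\Phi(x-y)\,dQ\,dQ\ge1/m .
$$

The volume of $\mathcal X$ is at least $(2/\sqrt d)^d$, so $\mathbb E|\hat P(\omega)|^2\le(\pi A\sqrt d/T)^d=1/(4m)$. The triangle inequality in $L^2$ finishes the proof. ∎

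The resulting lower bound is matched by a procedure whose features do not depend on the data.

> **Algorithm 1: Local recombination**
>
> **Input:** a distribution $P$ and a degree $j$.
> 1. Partition $\mathcal X$ into the Voronoi cells of a maximal $\varepsilon/8$-separated subset.
> 2. In each cell, apply recombination to $P$ and the monomials of degree at most $j$.
> 3. Return the sum $Q$ of the resulting measures.

**Lemma 5 (Local recombination).** *The output has at most $(47(1+j/d)/\varepsilon)^d$ atoms, and $\|P-Q\|_\star\le C_\varepsilon4^{-j}$.*

**Theorem 6 (Main result).** *Let $0<\gamma<1$ and $n\ge n_0(\varepsilon,\gamma)$. In every dimension $d$, for $P$ as in Lemma 4,*

$$
\min\Big\{n^{1-\gamma},\ \frac14\Big(\frac{\gamma\log n}{5A\varepsilon d}\Big)^d\Big\}\ \le\ m_1(P,n)\ \le\ \min\Big\{C_\varepsilon n,\ \Big(\frac{47(d+\lceil\log n\rceil)}{\varepsilon d}\Big)^d\Big\}.
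$$

*The upper bound holds for every $P$.*

*Proof.* The upper bounds follow from (2), by random sampling and by Lemma 5 with $j=\lceil\log n\rceil$.

Suppose $Q$ has $m$ atoms and $\mathcal M_1(P,Q)\le1/n$. Lemmas 1 and 2, with $T=\lceil\log_2n\rceil$, give $\|P-Q\|_\star\le C_\varepsilon n^{-1/2}\log^2n$. Lemmas 3 and 4 then give

$$
\frac1{2\sqrt m}\exp\Big(-\frac{\pi^2}4A\varepsilon d(4m)^{1/d}\Big)\le\frac{C_\varepsilon\log^2n}{\sqrt n}.
$$

If $m\le n^{1-\gamma}$, take logarithms and use $\pi^2/2<5$. ∎

Two cases are of particular interest.

1. For fixed $d$ and $A$, the mergeable size has order $(\log n/\varepsilon)^d$.
2. For $d=\lceil\log n\rceil$, uniform $P$ and $\varepsilon<1/15$, taking $\gamma=15\varepsilon$ gives $m_1(P,n)\ge n^{1-15\varepsilon}$ for large $n$.

Both bounds apply to coresets of a sample. The lower bound covers every $m$-point distribution, however it is constructed. By (2), Algorithm 1 applied to $\mathbb P_n$ with $j=\lceil\log n\rceil$ has merge error $O_p(1/n)$ relative to $P$.

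## 3 Small Batches

### 3.1 Compression with a pilot

If little data will be added, the future scaling is approximately known. An approximation $w$, which we call a *pilot*, allows us to match far fewer moments. The following construction amounts to compressing in the $J$th power of the self-transport kernel $k(x,y)/(w(x)w(y))$. The first power is the kernel used in the experiments with CO2.

**Lemma 7 (Pilot compression).** *Let $w$ be a scaling and $2\le\lambda\le\log n$. Put*

$$
J=\Big\lceil\frac{\log n}{\lambda}\Big\rceil,\qquad N=\Big\lceil\frac{14\log n}{\varepsilon\log\lambda}\Big\rceil .
$$

*Suppose $\int x^a(k_0/w)^Jd\sigma=0$ for all $|a|\le N$. Then $\|\sigma/u\|_k\le C_\varepsilon\|\sigma\|_{\rm TV}/n$ for every scaling $u$ with $\|u-w\|_{\mathcal H}\le\kappa e^{-\lambda}$.*

Recombination with these functions and the constant function uses at most $1+\binom{d+N}{d}$ points. If $d=O(\log n)$ and $\lambda\to\infty$, however slowly, then $N=o(\log n)$ and

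$$
\binom{d+N}{d}\le\big(e(1+d/N)\big)^N=n^{o(1)}. \tag{3}
$$

### 3.2 The dependence on the batch fraction

For lower bounds we need batches whose effect on the scaling is explicit.

**Lemma 8 (Explicit batches).** *If $\beta$ is a positive measure of mass at most $\eta/2$, then*

$$
\|(P-Q)/(u_P+K\beta)\|_k^2\le C_\varepsilon\,\mathcal M_\eta(P,Q).
$$

*Proof.* Let $Z=\|\alpha_P+\beta\|_k\in[1,1+\eta/2]$, and obtain $\mu$ from $\alpha_P+\beta$ by (1). Then $\mu\ge Z^{-2}P$. Hence $\mu=(1-t)P+tR$ for a distribution $R$ and $t=1-Z^{-2}\le\eta$. For $\nu=(1-t)Q+tR$,

$$
\frac{\mu-\nu}{u_\mu}=\frac{P-Q}{Z(u_P+K\beta)} .
$$

Now apply Lemma 1. ∎

**Theorem 9 (Fixed dimension).** *Fix $d$ and a distribution $P$ that is not singular with respect to Lebesgue measure. Let $\ell=\min\{\log n,\ 3+\log(1/\eta)\}$. For large $n$, uniformly in $\eta\in[0,1]$,*

$$
m_\eta(P,n)\asymp\Big(\frac{\log n}{\log\ell}\Big)^d,
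$$

*with constants depending on $P$, $d$ and $\varepsilon$.*

In fixed dimension, then, the order $\log^dn$ can be improved exactly when $\eta\to0$. In logarithmic dimension the same distinction has a much larger effect.

**Theorem 10 (Logarithmic dimension).** *Let $d=\lceil\log n\rceil$.*

1. *If $\eta_n\to0$, then $\sup_Pm_{\eta_n}(P,n)=n^{o(1)}$. This includes ordinary lossless compression.*
2. *Fix $0<\eta<1$ and $\varepsilon\le\min\{3^{-4},\log^{-2}(1/\eta)\}$. Let $P$ be uniform on the unit sphere. For large $n$, every distribution $Q$ on the sphere with $\mathcal M_\eta(P,Q)\le1/n$ has at least $n^{1-40\sqrt\varepsilon}$ atoms.*

## 4 Kernel Selection

### 4.1 The Gaussian kernel

Let $g$ be a continuous kernel with MMD norm $\|\cdot\|_g$. We say that $g$ *controls $S$ at $P$* if, for some $B<\infty$,

$$
\limsup_{t\to0}t^{-2}S(P,P+t\sigma)\le B\|\sigma\|_g^2
$$

for every $\sigma$ of total mass zero with bounded density relative to $P$. Second order Hadamard differentiability relative to $\|\cdot\|_g$, the hypothesis of CO2, implies control, because a continuous quadratic form is bounded. By Lemma 1, control is equivalent to a bound

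$$
\|\sigma/u_P\|_k\le B'\|\sigma\|_g \tag{4}
$$

for the same measures $\sigma$.

**Proposition 11 (Failure of the Gaussian kernel).** *If the support of $P$ has nonempty interior, then $k$ does not control $S$ at $P$.*

*Proof.* Otherwise (4) shows that $\sigma\mapsto\int(k_0/u_P)\,d\sigma$ is bounded in $\|\cdot\|_k$. By Riesz representation, $k_0/u_P=f+c$ on the support of $P$, for some $f\in\mathcal H$ and $c\in\mathbb R$. Elements of $\mathcal H$ are entire, so $k_0=(f+c)u_P$ on $\mathbb C^d$, and $u_P$ has no complex zeros. Thus

$$
z\mapsto\frac{u_P(ze_1)}{k_0(ze_1)}=\int e^{2zy_1/\varepsilon}k_0(y)\,d\alpha_P(y)
$$

is zero-free and of exponential type. By Hadamard factorization it equals $e^{a+bz}$. This forces $y_1$ to be constant $P$-almost surely, a contradiction. ∎

Consequently, the differentiability and equivalence claims in the "Sinkhorn kernel" theorem of Kokot and Luedtke (2025) fail for these $P$. The gap is the lemma in their appendix asserting that multiplication by a continuous function is bounded in the MMD of any characteristic kernel.

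Their bound on the coreset size remains true. Appendix B shows that Algorithm 1 gives $S(P,Q)=S(P,\mathbb P_n)+o(1/n)$ with $O(\log^dn)$ sample points.

### 4.2 Other fixed kernels

Replacing the Gaussian kernel by a valid one cannot improve that order.

**Corollary 12 (Fixed kernels).** *Fix $d$, and suppose a continuous kernel $g$ controls $S$ at every distribution. There are $P$ and $c>0$ such that, for large $n$, every distribution $Q$ with $\|P-Q\|_g^2\le1/n$ has at least $c\log^dn$ atoms.*

*Proof.* Let $U$ be uniform on $\mathcal X$. The distributions $\mu\ge U/2$ form a complete metric space in total variation. At each of them, (4) extends to all $\sigma$ of mass zero by weak approximation. For fixed $B'$, the set where this holds is closed, by Lemma 1.

By Baire's theorem, one such set contains a ball, say around $\mu_0$. For some $0<\eta<1/2$, the same $B'$ therefore works at $(1-2\eta)\mu_0+\eta U+\eta R$ for every $R$. Define $P$ by $(1-\eta)P=(1-2\eta)\mu_0+\eta U$. Lemma 1 gives $\mathcal M_\eta(P,Q)\le C\|P-Q\|_g^2$, and Theorem 9 applies. ∎

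## 5 Illustration: Streaming

So far, merging has meant taking a weighted union. We now allow any data structure and any update rule.

A randomized streaming algorithm reads at most $n$ points, in arbitrary order, and outputs a distribution $Q$ on $\mathcal X$. It is *lossless* if, for every stream with empirical distribution $\mu$, it achieves $S(\mu,Q)\le1/n$ with probability at least $2/3$. Its *memory* is the number of bits carried from one point to the next.

**Theorem 13 (One pass versus two).** *Let $d=\lfloor(\log_2n)/(1+1.9\varepsilon)\rfloor$, and consider streams of points of $V=\{\pm d^{-1/2}\}^d$. For large $n$, every lossless one-pass algorithm needs at least $n^{1/(1+2\varepsilon)}$ bits of memory. There is a lossless two-pass algorithm with $n^{o(1)}$ bits.*

The two-pass algorithm computes a pilot from $\lceil\log n\rceil$ random points and then applies Lemma 7. It stores $n^{o(1)}$ weighted points for any stream in $\mathcal X$ with $d=O(\log n)$.

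## 6 Discussion

The order $\log^dn$ of Kokot and Luedtke is the limit of what a fixed kernel or a mergeable coreset can achieve. In logarithmic dimension and at small regularization, nearly all of the compression is due to knowing the final distribution approximately. Two-pass procedures that share a common pilot avoid this obstruction.

Our bounds hold for fixed $\varepsilon$ and large $n$. The constants $C_\varepsilon$ are exponential in $1/\varepsilon$, and the exponent in $n^{o(1)}$ tends to zero slowly, so we do not claim that the separation is visible at practical sample sizes.

Two quantitative questions remain. For uniform data in dimension $\lceil\log n\rceil$, we place the exponent of the mergeable size between $1-15\varepsilon$ and $1$, but do not determine it. We also do not know whether $\sqrt\varepsilon$ can be replaced by $\varepsilon$ in Theorem 10.

## References

- P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei and K. Yi. Mergeable summaries. *ACM Trans. Database Syst.* 38, 2013.
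- A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. *CCC*, 2022.
- N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 1950.
- C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134, 2006.
- Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.
- J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.
- R. Hajal, M. Besançon and J. Malick. Low-budget active learning through entropic optimal transport. arXiv:2610.01199, 2026.
- S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.
- A. Kokot and A. Luedtke. Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194, 2025.
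- H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer and L. Tamanini. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987, 2024.
- G. Li, T. Ogawa and M. Haseyama. The composition gap in dataset distillation. arXiv:2609.34343, 2026.
- Y. Li, R. Wang and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.* 50, 2021.
- Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- A. Mensch and G. Peyré. Online Sinkhorn: optimal transport distances from sample streams. *NeurIPS*, 2020.
- H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis.* AMS, 1994.
- M. Nutz. *Introduction to Entropic Optimal Transport.* Lecture notes, 2022.
- T. Séjourné, J. Feydy, F.-X. Vialard, A. Trouvé and G. Peyré. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958, 2019.
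- A. Shetty, R. Dwivedi and L. Mackey. Distribution compression in near-linear time. *ICLR*, 2022.
- F. Wang, C. Poon and T. Shardlow. Compressed online Sinkhorn. Preprint, 2023.
- H. Yin, C. Liu and X. Wang. EMS coreset: an efficient expectation-maximization algorithm for Sinkhorn coreset. arXiv:2608.16101, 2026.

## Appendix A. Entropic optimal transport

**Proof of Lemma 1.** Put $h=u_\nu-u_\mu$ and $\rho=k\cdot\alpha_\mu\otimes\alpha_\nu$. The measure $\rho$ has mass $\langle u_\mu,u_\nu\rangle_{\mathcal H}=1-\tau^2/2\ge\kappa$. Its marginals are $\mu+h\alpha_\mu$ and $\nu-h\alpha_\nu$.

With $(u,v)$ as in Section 2.1, the optimal plan is $\pi=e^F\rho$, where

$$
F(x,y)=f(x)+g(y),\qquad f=\log(u_\mu/u),\qquad g=\log(u_\nu/v).
$$

Moreover, $S(\mu,\nu)=\varepsilon\int F\,d\pi$. Jensen's inequality gives $S/\varepsilon\ge-\log(1-\tau^2/2)\ge\tau^2/2$.

Both $f$ and $g$ have oscillation at most $8/\varepsilon$ on $\mathcal X$. Since $\int e^Fd\rho=1$, it follows that $|F|\le20/\varepsilon$. Using the mass and marginals of $\rho$,

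$$
\frac S\varepsilon=\frac{\tau^2}2-\int fh\,d\alpha_\mu+\int gh\,d\alpha_\nu-\int(e^F-1-F)\,d\rho .
$$

Normalize $(u,v)$ so that $\int g\,d\alpha_\nu=0$. The masses of $\alpha_\mu,\alpha_\nu$ lie in $[1,1/\kappa]$, so the last integral is at least $c_\varepsilon(\int f^2d\alpha_\mu+\int g^2d\alpha_\nu)$. Since $|h|\le\tau$, completing squares gives $S\le C_\varepsilon\tau^2$.

Finally,

$$
K\big((\nu-\mu)/u_\mu\big)=h+K(h\alpha_\nu/u_\mu).
$$

The right side has norm at most $(1+\kappa^{-2})\tau$. Its inner product with $h$ is $\tau^2+\int(h^2/u_\mu)\,d\alpha_\nu\ge\tau^2$, so its norm is at least $\tau$. ∎

**Proof of the second bound in (2).** The norm $\|\cdot\|_\star$ is a supremum over functions $f/u$ with $f,u\in\mathcal H_1$ and $u\ge\kappa$. Division is $2\kappa^{-2}$-Lipschitz on $[-1,1]\times[\kappa,1]$. By Maurer (2016), the Rademacher complexity of an $L$-Lipschitz function of two classes is at most $\sqrt2L$ times the sum of their complexities. The complexity of $\mathcal H_1$ is at most $n^{-1/2}$, and symmetrization concludes. ∎

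**Proof of Lemma 2.** Write $u=u_R$ and $\mathcal Ah=K(hR/u^2)$. Then $0\preceq\mathcal A\preceq\kappa^{-2}I$ on the complexification of $\mathcal H$. The equation saying that $u+h$ is the scaling of $\theta P+(1-\theta)R$ rearranges to

$$
h=(I+\mathcal A)^{-1}K\Big(\frac{h^2R}{u^2(u+h)}+\frac{\theta(P-R)}{u+h}\Big).
$$

Let $\theta$ be complex with $|\theta|\le2\theta_0$, and let $\|h\|_{\mathcal H}\le\kappa^3/16$. The right side has norm at most

$$
2\kappa^{-3}\|h\|_{\mathcal H}^2+4|\theta|/\kappa\le\kappa^3/16,
$$

and it is $\frac12$-Lipschitz in $h$. Iteration from zero converges uniformly to a solution $h_P(\theta)$ that is holomorphic in $\theta$.

For $0\le\theta\le\theta_0$, the function $u+h_P(\theta)$ is real and positive on $\mathcal X$, so it is the scaling in question. Put $H=h_P-h_Q$. Differentiating at zero gives

$$
(I+\mathcal A)H'(0)=K\big((P-Q)/u\big).
$$

Since $\|H\|_{\mathcal H}\le1$ on the disc, its Taylor polynomial $p$ of degree $T$ is within $2^{-T}$ of $H$ on $[0,\theta_0]$. Markov's polynomial inequality, applied to scalar projections, gives

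$$
\max_{[0,\theta_0]}\|p'\|_{\mathcal H}\le\frac{2T^2}{\theta_0}\max_{[0,\theta_0]}\|p\|_{\mathcal H}.
$$

It also follows that the maximum of $\|p\|_{\mathcal H}$ on $[0,\theta_0]$ is at most twice its maximum on $[\theta_0/(4T^2),\theta_0]$. As $H'(0)=p'(0)$, the lemma follows. ∎

## Appendix B. Upper bounds

**Proof of Lemma 5.** A volume comparison shows that there are at most $(17/\varepsilon)^d$ cells. Each receives at most $\binom{d+j}d\le(e(1+j/d))^d$ atoms.

Let $x_0$ be the center of a cell, and let $z\in\mathbb C^d$ satisfy $\|z-x_0\|\le\varepsilon/2$. For a distribution $\beta$, put $\Lambda_\beta(z)=\int e^{2z\cdot y/\varepsilon}d\beta(y)$. The integrand has argument in $[-1,1]$, so

$$
\operatorname{Re}\Lambda_\beta(z)\ge e^{-3/\varepsilon}\cos1,\qquad|\Lambda_\beta(z)|\le e^{3/\varepsilon}. \tag{5}
$$

For every $R$ there is such a $\beta$ with $u_R/k_0=u_R(0)\Lambda_\beta$. For $f\in\mathcal H_1$, the basis of $\mathcal H$ gives $|f(z)/k_0(z)|\le e^{\|z\|^2/\varepsilon}$. Hence $f/u_R$ is holomorphic and bounded by $C_\varepsilon$ on this complex ball.

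For $x$ in the cell, apply Cauchy's estimate along $x_0+\zeta(x-x_0)$, $|\zeta|\le4$. It shows that $f/u_R$ is within $C_\varepsilon4^{-j}$ of its Taylor polynomial of degree $j$ at $x_0$. The measures $P$ and $Q$ give this polynomial the same integral over the cell. Summing over cells proves the lemma. ∎

**The lossless guarantee in Section 4.1.** In the semidual formula for $\mathrm{OT}_\varepsilon(\mu,\nu)$, the functions integrated against $\mu$ have the form $\|x\|^2-\varepsilon\log\Lambda_\beta(x)$ plus a constant. By (5), the preceding Taylor argument applies to them. If $Q$ is the output of Algorithm 1 on $\mathbb P_n$ with $j=\lceil\log n\rceil$, then

$$
\sup_\nu|\mathrm{OT}_\varepsilon(\mathbb P_n,\nu)-\mathrm{OT}_\varepsilon(Q,\nu)|\le C_\varepsilon4^{-j}=o(1/n).
$$

Apply this with $\nu=P$, $\mathbb P_n$ and $Q$. ∎

**Proof of Lemma 7.** Let $h=w-u$ and $f\in\mathcal H_1$. Then

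$$
\frac fu=\frac G{w^J}+\frac fu\Big(\frac hw\Big)^J,\qquad G=\sum_{i=0}^{J-1}fh^iw^{J-1-i}.
$$

The remainder is at most $\kappa^{-1}e^{-\lambda J}\le1/(\kappa n)$ in absolute value.

A product of $J$ elements of $\mathcal H$ lies in the RKHS of $k^J$, with norm at most the product of their norms (Aronszajn, 1950). Thus $G$ has norm at most $2$ there. Expand

$$
k^J(x,y)=k_0(x)^Jk_0(y)^J\sum_{i\ge0}\frac{(2J\langle x,y\rangle/\varepsilon)^i}{i!}.
$$

By hypothesis, the terms with $i\le N$ contribute nothing to $\|\sigma/w^J\|_{k^J}^2$. Therefore

$$
\|\sigma/w^J\|_{k^J}^2\le\|\sigma\|_{\rm TV}^2\,\kappa^{-2J}\sum_{i>N}\frac{(2J/\varepsilon)^i}{i!}\le\|\sigma\|_{\rm TV}^2\,\lambda^{-N}e^{(8J+2J\lambda)/\varepsilon}\le\frac{\|\sigma\|_{\rm TV}^2}{n^2}.
$$

The last step uses $J\lambda\le2\log n$ and $J\le\log n$. ∎

**Upper bounds in Theorems 9 and 10.** Let $\ell$ be as in Theorem 9. For $t\le\eta$, Lemma 1 gives

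$$
\|u_{(1-t)P+tR}-u_P\|_{\mathcal H}\le2\eta/\kappa\le2e^{3-\ell}/\kappa .
$$

Suppose $\ell$ exceeds a sufficiently large constant depending on $\varepsilon$. Then this distance is at most $\kappa e^{-\ell/3}$. Apply recombination to $P$, using the constant function and the functions of Lemma 7 with $w=u_P$ and $\lambda=\ell/3$. Lemmas 1 and 7 give $\mathcal M_\eta(P,Q)\le C_\varepsilon n^{-2}$.

The number of atoms is $O((\log n/\log\ell)^d)$ for fixed $d$. In Theorem 10(1) we have $\ell\to\infty$, and it is $n^{o(1)}$ by (3). For the remaining bounded values of $\ell$ in Theorem 9, use Theorem 6. ∎

## Appendix C. Lower bounds for small batches

### C.1 Fixed dimension

In this subsection $c,C$ may depend on $P,d,\varepsilon$. We use two facts about polynomials.

- A univariate polynomial of degree $N$ that is bounded by $1$ on $[-1,1]$ has coefficients at most $(1+\sqrt2)^N$ in absolute value.
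- If $q$ has degree $N$ and $E$ is a subset of positive measure in a convex body $B\subset\mathbb R^d$, then $\sup_B|q|\le(4d|B|/|E|)^N\sup_E|q|$ (Brudnyi and Ganzburg, 1973).

For $b\ge3$, define $\Phi_b(x)_i=\frac{\varepsilon b}2(e^{2x_i/(\varepsilon b)}-1)$, and let $\Phi_\infty$ be the identity. If $q$ has degree at most $N\ge1$ and the absolute values of its coefficients sum to one, then

$$
\int q(\Phi_b(x))^2dP(x)\ge c^N\qquad\text{uniformly in }3\le b\le\infty. \tag{6}
$$

Indeed, these maps are injective, have Jacobians in $[c,C]$ on $\mathcal X$, and send $\mathcal X$ into a fixed cube $B\supset[-1,1]^d$. The image of $P$ therefore dominates $c$ times Lebesgue measure on a set $E\subset B$ with $|E|\ge c$. The first fact, applied in each variable, gives $\sup_B|q|\ge c^N$. The second, applied to the half of $E$ where $|q|$ is smallest, gives (6).

**Proof of the lower bound in Theorem 9.** Let $Q$ have $m$ atoms and $\mathcal M_\eta(P,Q)\le1/n$. Let $N$ be least with $\binom{N+d}d>m$. Then $m\ge N^d/d!$, so it suffices to prove $N\ge c\log n/\log\ell$.

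By dimension counting, any $m$ points are zeros of a polynomial $q$ of degree at most $N$, normalized as in (6).

*Case 1: $\ell\ge\sqrt{\log n}$.* Let $q$ vanish on the atoms of $Q$, and put $f=k_0q^2$. The basis of $\mathcal H$ gives $\|f\|_{\mathcal H}\le\sqrt{(2N)!}$. By (6) and Lemma 1,

$$
c^N\le\int\frac f{u_P}\,d(P-Q)\le C\sqrt{(2N)!/n}.
$$

Hence $N\ge c\log n/\log\log n$, as required in this case.

*Case 2: $\ell<\sqrt{\log n}$.* Now $\eta=e^{3-\ell}$. Suppose that $N\le c_1\log n/\log\ell$, for a small constant $c_1$ to be chosen. Set

$$
b=\lceil\ell\rceil,\qquad Y=\{a/b:a\in\mathbb N_0^d,\ |a|\le b\},\qquad s_0=\frac\eta{4|Y|},\qquad u'=u_P+s_0\sum_{y\in Y}k_y .
$$

Let $g=\sum_{y\in Y}c_yk_y/u'$ with $\sum|c_y|\le1$, so that $|g|\le1/\kappa$. For $|s|\le s_0$, the function $u'(1+sg)$ has the form $u_P+K\beta$ allowed in Lemma 8. Testing against $u'$, whose norm is at most $2$, gives

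$$
|F(s)|\le Cn^{-1/2},\qquad F(s):=\int\frac{d(P-Q)}{1+sg}.
$$

Put $j=\lceil2N/b\rceil\le N$ and $s_1=n^{-1/(4j)}$. We have

$$
\log\frac1{s_1}\ge\min\Big\{\frac b{16c_1},\frac{\log n}8\Big\},\qquad\log\frac1{s_0}\le Cb,\qquad b\le\sqrt{\log n}+1 .
$$

Thus $s_1\le\min\{s_0,\kappa/2\}$ when $c_1$ is small and $n$ is large.

On $[-s_1,s_1]$, the Taylor polynomial of $F$ of degree $2j$ is bounded by $Cn^{-1/2}+4(s_1/\kappa)^{2j+1}\le C^jn^{-1/2}$. Bounding its $j$th coefficient gives

$$
\Big|\int g^j\,d(P-Q)\Big|\le C^js_1^{-j}n^{-1/2}=C^jn^{-1/4}.
$$

The same bound, with a larger $C$, holds for a product of $j$ functions $g_i=k_{y_i}/u'$ with $y_i\in Y$. This follows by polarization: for independent random signs $\xi_i$,

$$
g_1\cdots g_j=\frac{j^j}{j!}\,\mathbb E\Big[\xi_1\cdots\xi_j\Big(\frac1j\sum_i\xi_ig_i\Big)^j\Big].
$$

Write $z_i=e^{2x_i/(\varepsilon b)}$ and $W=(k_0/u')^j\ge c^j$. Then $k_{a/b}=e^{-\|a/b\|^2/\varepsilon}k_0z^a$. Every multi-index of size at most $2N$ is a sum of $j$ multi-indices of size at most $b$. Consequently,

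$$
\Big|\int z^aW\,d(P-Q)\Big|\le C^jn^{-1/4}\qquad(|a|\le2N).
$$

Let $q$ vanish at the images under $\Phi_b$ of the atoms of $Q$. As a polynomial in $z$, the function $q(\Phi_b)^2$ has degree at most $2N$, and the absolute values of its coefficients sum to at most $b^{2N}$. With (6),

$$
c^N\le\int q(\Phi_b)^2W\,d(P-Q)\le C^Nb^{2N}n^{-1/4}.
$$

So $N\ge c\log n/\log\ell$, with $c$ independent of $c_1$. This is a contradiction for small $c_1$. ∎

### C.2 Logarithmic dimension

**Proof of Theorem 10(2).** Put $r=\varepsilon^{1/4}\le1/3$ and $w=r^3/2$. Let $Z$ be standard normal in $\mathbb R^d$, and write $t(x)=\langle x,Z\rangle/\sqrt d$. The event $E=\{\|Z\|\le3\sqrt d\}$ fails with probability at most $e^{-2d}$. Recall that $e^{-d}\le1/n$.

*Step 1: logistic test functions.* By symmetry, $u_P$ equals a constant $u_0$ on the sphere. Since $u_0^2=\iint k\,dP\,dP\to e^{-2/\varepsilon}$, we have $u_0\le2e^{-1/\varepsilon}$ for large $n$.

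On $E$, the point $v=rZ/\sqrt d$ lies in $\mathcal X$. For $x$ on the sphere,

$$
\frac{sk_v(x)}{u_0}=e^{(t(x)-y)/w},\qquad y=w\Big(\log\frac{u_0}s+\frac{1+\|v\|^2}\varepsilon\Big).
$$

At $s=\eta/2$ we have $y\le w(\log4+10r^{-2})\le6r$, and $y\to\infty$ as $s\to0$. Apply Lemma 8 with $\beta=s\delta_v$ and test against $u_P$. On $E$, this gives

$$
\Big|\int\frac{d(P-Q)(x)}{1+e^{(t(x)-y)/w}}\Big|\le C_\varepsilon n^{-1/2}\qquad\text{for all }y\ge6r. \tag{7}
$$

*Step 2: an oscillating test function.* Set

$$
\psi(t)=\exp\big(i\omega t-\tfrac B2(t-7r)^2\big),\qquad\omega=4d/r,\qquad B=4d/r^2 .
$$

Integrate $\psi(\zeta)/(1-e^{(t-\zeta)/w})$ around the strip $|\operatorname{Im}\zeta|\le\pi w$. The only pole is at $\zeta=t$, so

$$
\psi(t)=\int_{\mathbb R}\frac{\chi(y)\,dy}{1+e^{(t-y)/w}},\qquad\chi(y)=\frac{\psi(y-i\pi w)-\psi(y+i\pi w)}{2\pi iw}.
$$

Since $\pi w\omega+B\pi^2w^2/2\le7r^2d$, we have $|\chi(y)|\le C_\varepsilon e^{7r^2d}e^{-B(y-7r)^2/2}$. The integral of $|\chi|$ over $y<6r$ is therefore at most $C_\varepsilon e^{7r^2d-2d}$. Use (7) for the remaining $y$, and use $|\psi|\le1$ off $E$. This yields

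$$
\mathbb E\Big|\int\psi(t(x))\,d(P-Q)(x)\Big|^2\le C_\varepsilon e^{14r^2d}/n. \tag{8}
$$

*Step 3: a second moment bound.* Let $x,x'$ be unit vectors with inner product $\varrho$. The variables $(t(x)\pm t(x'))/\sqrt2$ are independent Gaussians with variances $V_\pm=(1\pm\varrho)/d$. Gaussian integration gives

$$
\Gamma(\varrho):=\mathbb E\,\psi(t(x))\overline{\psi(t(x'))}=\frac{\exp\Big(-\dfrac{\omega^2V_-}{1+BV_-}-\dfrac{49r^2B}{1+BV_+}\Big)}{\sqrt{(1+BV_-)(1+BV_+)}}.
$$

In particular $0<\Gamma\le1$ and $\Gamma(1)\ge c_\varepsilon e^{-25r^2d}$. If $Q$ has $m$ atoms, keeping diagonal terms gives

$$
\mathbb E\Big|\int\psi(t(x))\,dQ\Big|^2\ge c_\varepsilon e^{-25r^2d}/m .
$$

For $\varrho\le0.99$ we have $\Gamma(\varrho)\le\exp(-16d/(100r^2+4))\le e^{-d}$. Under $P\otimes P$, the inner product has density at most $\sqrt d\,(1-\varrho^2)^{(d-3)/2}$, so it exceeds $0.99$ with probability at most $e^{-d}$ for large $d$. Hence $\mathbb E|\int\psi(t(x))\,dP|^2\le2/n$.

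Comparing with (8) gives $m\ge c_\varepsilon ne^{-39r^2d}$, which exceeds $n^{1-40\sqrt\varepsilon}$ for large $n$. ∎

## Appendix D. Streaming

**Proof of the lower bound in Theorem 13.** We construct exponentially many prefixes, any two of which are distinguished by one of polynomially many suffixes.

*Step 1: separated datasets.* Split $V$ into $2^{d-1}$ pairs. The Gilbert–Varshamov bound gives a binary code of length $2^{d-1}$, relative distance at least $1/4$, and size at least $\exp(2^d/16)$. Each codeword selects one point from each pair, giving a set $A\subset V$. Let $P_A$ be uniform on $A$.

For distinct codewords, $\sigma=P_A-P_{A'}$ satisfies $\sum_x\sigma(\{x\})^2\ge2^{-d}$. If $v$ is uniform on $V$ and $x\ne x'$ are in $V$, then

$$
\mathbb E\,e^{i\frac{\pi d}4\langle v,x-x'\rangle}=0,
$$

because each differing coordinate contributes a factor $\cos(\pi/2)$. Hence $\mathbb E|\hat\sigma(\frac{\pi d}4v)|^2\ge2^{-d}$. By Lemma 3, there are $v\in V$ and $R$ on $\{\pm v\}$ with

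$$
\|\sigma/u_R\|_k\ge2^{-d/2}e^{-\pi^2\varepsilon d/16}\ge n^{-1/2+c_\varepsilon}.
$$

The last step uses $\pi^2/(8\log2)<1.9$.

Let $T=\lceil\log_2n\rceil$. By Lemma 2, for some $\theta\ge\theta_0/(4T^2)$, the scalings of $\theta P_A+(1-\theta)R$ and $\theta P_{A'}+(1-\theta)R$ are at distance at least $n^{-1/2+c_\varepsilon}$, after decreasing $c_\varepsilon$.

*Step 2: streams.* The prefix for $A$ repeats each of its points $\lfloor\theta_0n/(8T^22^{d-1})\rfloor$ times. Its length $n'$ is at least $c_\varepsilon n/\log^2n$. A suffix consists of copies of $v$ and of $-v$, for some $v\in V$, with total stream length at most $n$. There are at most $n^3$ suffixes.

For the $\theta$ above, $n'/\theta\le n/2$. Rounding the two multiplicities gives a single suffix that realizes both mixtures within $O(1/n')$ in total variation. By Lemma 1, for large $n$ any two prefixes therefore have a common suffix after which their scalings are more than $2\delta$ apart, where $\delta=\sqrt{2/(\varepsilon n)}$.

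*Step 3: decoding.* By Lemma 1, a correct output has scaling within $\delta$ of that of the stream. Suppose the algorithm has memory $s$. Run $q=\lceil C\log n\rceil$ independent copies on the prefix, and continue each on every suffix. By Hoeffding's inequality and a union bound, with probability at least $1/2$, a strict majority of the copies is correct for every suffix.

On this event, $A$ is the only codeword whose scaling is within $\delta$ of a strict majority of the outputs for every suffix. Fix the random bits so that the event holds for at least half of the codewords. These codewords are then determined by $qs$ bits. Thus $qs\ge c2^d$, which gives $s\ge n^{1/(1+2\varepsilon)}$ for large $n$. ∎

**Proof of the upper bound in Theorem 13.** In the first pass, use reservoir sampling to draw $\lceil\log n\rceil$ independent points from the stream distribution $\mu$. Let $\nu$ be their empirical distribution, and put $w=u_\nu$. By Lemma 1,

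$$
\mathbb E\|w-u_\mu\|_{\mathcal H}^2\le\mathbb E\|(\nu-\mu)/u_\mu\|_k^2\le\frac{\kappa^{-2}}{\log n}.
$$

With probability $1-o(1)$, Lemma 7 therefore applies to $u_\mu$ with $\lambda=\frac13\log\log n$. Including the constant function, it requires $D=n^{o(1)}$ functions, by (3).

In the second pass, add each new point with weight one, recombine to at most $D$ points, and round the weights down to multiples of $n^{-3}$. Each stored point and weight takes $O(\log n)$ bits. The rounding errors have total mass at most $1/n$. At the end, normalize the weights to obtain $Q$.

Then $\mu-Q$ is the sum of a measure of total variation $O(1/n)$ and a measure of total variation $O(1)$ that annihilates the functions of Lemma 7. Lemmas 1 and 7 give $S(\mu,Q)\le C_\varepsilon n^{-2}\le1/n$ for large $n$. ∎
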